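# FINDING NEEDLES IN SHUFFLED HAYSTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the compressed learning theorem of Calderbank and Jafarpour, which bounds the excess hinge loss of an SVM trained on Delsarte-Goethals measurements of sparse data. A random matching argument shows that an incoherent frame with shuffled columns approximately preserves inner products of zero-sum vectors, sparse or not. The oracle classifier can therefore be compressed like a data point, and support vectors play no part. The argument also improves the bound. We specify the average-case model that the original statement leaves implicit, and show that the statement is false without such a model.

***Index Terms*—** Compressed Learning, Hinge Loss, Coherence, Random Permutations, Delsarte-Goethals Frames.

## 1. INTRODUCTION

A compressive sensor records a few linear measurements of a long sparse signal. When only a label is wanted, it is natural to train a classifier on the measurements and skip reconstruction. Calderbank and Jafarpour [1, Theorem 4.1] bound the cost of doing so for an explicit family of sensing matrices, the Delsarte-Goethals (DG) frames.

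The obstacle is that the data are sparse but the best classifier need not be. The restricted isometry property says nothing about a dense vector, and neither do its average-case versions for explicit frames [2, 3]. The proof outlined in [1] and deferred to [4] (see also [5]) therefore goes through the support vectors. As we recall that argument, it trains a second SVM in the data domain, expands it in the training examples by duality, controls the distortion of the inner products in the expansion, and applies the fast-rate generalization theorem of [6]. Arora et al. [7] apply this approach to text embeddings. McVay et al. [8] likewise replace the given classifier by one built from the data.

We remove this detour. Our proof compresses the oracle classifier itself, using one moment inequality that holds for dense vectors. It needs no auxiliary SVM, duality, fast-rate theorem, tightness of the frame, or union bound over examples. The only probabilistic results quoted are the textbook inequalities of Section 2, and the two properties of DG frames that we use are proved from the definition.

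Several ideas are borrowed. Projecting the classifier along with the data is standard for random projections [9, 10], and [11] develops a general theory of learning with such projections. Krahmer and Ward [12] obtain Johnson-Lindenstrauss maps from sensing matrices by randomizing column signs. The closest result to our moment inequality is the combinatorial Hanson-Wright inequality of Zou et al. [13], proved by decoupling and randomization. We need only a bound in terms of the largest matrix entry, and obtain it from Hoeffding's device of averaging over disjoint blocks [14]. Section 3 is a standard peeling argument. Our contribution is the short route that these ideas provide to the theorem.

The statement in [1] does not define its parameters $R,k,\sigma$, the regularization, or the randomness behind the term "average-case". Section 2 fixes our reading, which allows either the frame or the data to be shuffled. Proposition 4.1 shows that the theorem fails if neither is.

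## 2. BACKGROUND AND NOTATION

We write $\|\cdot\|$ for the Euclidean norm and regard $\mathbb C^m$ as a real space with $\langle z,y\rangle=\operatorname{Re}z^\dagger y$. For a random scalar or vector, $\|X\|_{L^p}\doteq(\mathbb E\|X\|^p)^{1/p}$. Throughout, $p\ge2$, logarithms are natural, and the constants in $O(\cdot)$ are universal.

**Data.** The examples $(x_1,l_1),\dots,(x_M,l_M)$ are i.i.d. from a distribution $\mathcal D$ on $\mathbb R^n\times\{\pm1\}$. Under $\mathcal D$, the vector $x$ has at most $k$ nonzero entries and $\|x\|\le R$. The labels are unrestricted.

**Measurements.** Given an $m\times n$ matrix $A$, put $B=A\Pi$, where $\Pi$ is a permutation matrix. We treat two average-case models.

- **(a) Shuffled frame.** The distribution $\mathcal D$ is arbitrary. The matrix $\Pi$ is uniformly random, drawn once and independently of the data.
- **(b) Shuffled data.** Here $\Pi=I$, and the law of $x$ is invariant under permutations of coordinates, as in [2, 3].

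Every training or test point $x$ is observed as a vector $y$ with $\|y-Bx\|\le\sigma R$. The noise may be adversarial. Measuring it in units of $R$ makes the bound of [1] invariant under rescaling of the data. Noise of norm at most $\sigma$ is included whenever $R\ge1$.

**Standard inequalities.** Let $s_1,s_2,\dots$ be independent uniform signs.

- *Markov.* With probability at least $1-e^{-p}$, we have $|X|\le e\|X\|_{L^p}$.

- *Bonami* [15, Theorem 9.21]. A real polynomial $F$ of degree at most $d$ in the signs satisfies $\|F\|_{L^p}\le(p-1)^{d/2}\|F\|_{L^2}$. Using $d=1$ in each coordinate, and then the triangle inequality in $L^{p/2}$, gives for fixed vectors $Y_j$
$$\Big\|\sum_j s_jY_j\Big\|_{L^p}\le\Big(p\sum_j\|Y_j\|^2\Big)^{1/2}.\tag{1}$$

- *Symmetrization and contraction* [16, Lemma 6.3 and Theorem 4.12]. If $Y,Y_1,\dots,Y_M$ are bounded i.i.d. vectors, independent of the signs, and $\phi$ is 1-Lipschitz, then
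$$\Big\|\sup_{\|z\|\le\beta}\Big|\frac1M\sum_j\phi(\langle z,Y_j\rangle)-\mathbb E\phi(\langle z,Y\rangle)\Big|\Big\|_{L^p}\le\frac{4\beta}M\Big\|\sum_js_jY_j\Big\|_{L^p}.\tag{2}$$

## 3. SUPPORT VECTOR MACHINES

The hinge loss of a data-domain classifier $w\in\mathbb R^n$ is $H_{\mathcal D}(w)\doteq\mathbb E(1-l\langle w,x\rangle)_+$. In the measurement domain, with $B$ held fixed, the true and empirical losses are
$$H(z)\doteq\mathbb E(1-l\langle z,y\rangle)_+,\qquad \hat H(z)\doteq\frac1M\sum_{j=1}^M(1-l_j\langle z,y_j\rangle)_+.$$
The soft margin SVM with parameter $\lambda>0$ is the minimizer $\hat z$ of $\hat H(z)+\lambda\|z\|^2$. We first show that it competes with every classifier of moderate norm.

**Lemma 3.1.** *Suppose $\|Bx\|_{L^p}\le\rho$ with $\rho>0$, the norm being taken over both $\Pi$ and $x$. Put $\kappa=4\rho\sqrt{p/M}+2\sigma R$. With probability at least $1-e^{-p}$, every $z\in\mathbb C^m$ satisfies*
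$$H(\hat z)\le H(z)+2\lambda\|z\|^2+288\kappa^2/\lambda.$$

*Proof.* Let $Z(\beta)=\sup_{\|z\|\le\beta}|H(z)-\hat H(z)|$. Removing the noise changes each of the two losses by at most $\sigma R\beta$. Apply (2), conditionally on $\Pi$, to $Y_j=l_jBx_j$. By (1) and the triangle inequality in $L^{p/2}$, we have $\|\sum_js_jY_j\|_{L^p}\le\rho\sqrt{pM}$. Hence $\|Z(\beta)\|_{L^p}\le\kappa\beta$ for every $\beta>0$.

Now fix $\beta=24\kappa/\lambda$ and let $W=\sum_{j\ge0}4^{-j}Z(2^j\beta)$. Then $\|W\|_{L^p}\le2\kappa\beta$, so $W\le6\kappa\beta$ with probability at least $1-e^{-p}$. Given $z$, take the least $j\ge0$ with $\|z\|\le2^j\beta$. On this event,
$$|H(z)-\hat H(z)|\le4^jW\le\Big(1+\frac{4\|z\|^2}{\beta^2}\Big)6\kappa\beta=\lambda\|z\|^2+\frac{144\kappa^2}{\lambda}.$$
Apply this at $\hat z$ and at $z$, and use $\hat H(\hat z)+\lambda\|\hat z\|^2\le\hat H(z)+\lambda\|z\|^2$. □

## 4. AN AVERAGE-CASE JOHNSON-LINDENSTRAUSS PROPERTY FOR DENSE VECTORS

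### 4.1. Coherence and Random Matchings

Let $n\ge4$ be even. Let $A$ have unit-norm columns $A_1,\dots,A_n$ and worst-case coherence $\mu\doteq\max_{a\ne b}|A_a^\dagger A_b|$. The next lemma is the main step.

**Lemma 4.1.** *Let $u,v\in\mathbb R^n$ each have coordinate sum zero, and let $\Pi$ be uniformly random. Then*
$$\big\|\langle A\Pi u,A\Pi v\rangle-\langle u,v\rangle\big\|_{L^p}\le12p\mu\|u\|\|v\|.$$

*Proof.* By scaling and polarization it suffices to treat $u=v$ with $\|u\|=1$. We must then bound $(\Pi u)^\top G(\Pi u)$, where $G=\operatorname{Re}(A^\dagger A)-I$ is symmetric with all entries at most $\mu$ in absolute value.

For each edge $f=\{a,b\}$ of the complete graph on $\{1,\dots,n\}$, define
$$v_f=(u_a-u_b)(\delta_a-\delta_b),\qquad d_f=|u_a-u_b|,$$
where the $\delta_a$ are the standard basis vectors. Since $u$ is a zero-sum unit vector,
$$u=\frac1n\sum_fv_f,\qquad\sum_fd_f^2=n,\qquad|v_f^\top Gv_g|\le4\mu d_fd_g.$$

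Expand $u^\top Gu=n^{-2}\sum_{f,g}v_f^\top Gv_g$. An edge meets fewer than $2n$ edges, itself included, and $d_fd_g\le(d_f^2+d_g^2)/2$. So the pairs that meet contribute at most $n^{-2}\cdot4\mu\cdot2n\cdot n=8\mu$ in absolute value. Each disjoint pair lies in a uniformly random perfect matching $\tau$ with the same probability $1/((n-1)(n-3))\ge n^{-2}$. Therefore
$$|u^\top Gu|\le8\mu+\mathbb E_\tau|X_\tau(u)|,\qquad X_\tau(u)\doteq\sum_{f,g\in\tau,\ f\ne g}v_f^\top Gv_g.\tag{3}$$

Apply (3) to $\Pi u$, forming $v_f$ and $d_f$ from that vector, and fix $\tau$. Swapping the two coordinates on an edge $f\in\tau$ negates $v_f$ and leaves the other $v_g$, $g\in\tau$, unchanged. Independent random swaps preserve the law of $\Pi u$. Thus $X_\tau(\Pi u)$ has the law of
$$\sum_{f,g\in\tau,\ f\ne g}s_fs_g\,v_f^\top Gv_g.$$
Given $\Pi$, the second moment of this sum is at most
$$2(4\mu)^2\Big(\sum_{f\in\tau}d_f^2\Big)^2\le128\mu^2,$$
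because $\sum_{f\in\tau}d_f^2\le2\|u\|^2=2$. Bonami's inequality gives $\|X_\tau(\Pi u)\|_{L^p}\le12(p-1)\mu$. Taking $L^p$ norms in (3) finishes the proof. □

We can now use $Bw$ as the competitor in Lemma 3.1.

**Corollary 4.1.** *Suppose that the columns of $A$ sum to zero and that $p\mu\le1$. Put*
$$\eta=p\mu+\sqrt{k/n}+\sigma+\sqrt{p/M}.$$
*In either model, for each fixed $w\in\mathbb R^n$ and $\lambda>0$, with probability at least $1-3e^{-p}$,*
$$H(\hat z)-H_{\mathcal D}(w)\le O\big(\lambda\|w\|^2+R^2\eta^2/\lambda\big).$$

*Proof.* Consider model (a). Let $u^\circ$ be $u$ with its mean subtracted from every coordinate. Then $Bu=Bu^\circ$ and $\|u^\circ\|\le\|u\|$, so Lemma 4.1 gives
$$\big\|\,\|Bu\|^2\big\|_{L^p}\le13\|u\|^2\qquad(u\in\mathbb R^n).\tag{4}$$
Conditioning on $x$, we see that Lemma 3.1 applies with $\rho=4R$, and then $\kappa\le16R\eta$.

For a $k$-sparse $x$, Cauchy-Schwarz gives
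$$|\langle w,x\rangle-\langle w^\circ,x^\circ\rangle|=\frac1n\Big|\sum_aw_a\Big|\Big|\sum_ax_a\Big|\le R\|w\|\sqrt{k/n}.$$
By Lemma 4.1 and Minkowski's inequality,
$$\big\|\,\mathbb E_x|\langle Bw,Bx\rangle-\langle w,x\rangle|\,\big\|_{L^p}\le R\|w\|\big(12p\mu+\sqrt{k/n}\big).\tag{5}$$
Apply Markov's inequality to (4), with $u=w$, and to (5). The hinge function is 1-Lipschitz, and noise adds at most $\sigma R\|z\|$ to the loss of $z$. So with probability at least $1-2e^{-p}$, the classifier $z=Bw$ satisfies
$$\|z\|\le6\|w\|,\qquad H(z)\le H_{\mathcal D}(w)+33R\|w\|\eta.\tag{6}$$

In model (b), $Ax$ has the same law as it would after an independent uniform shuffle of $x$, so $\rho=4R$ is again valid. Each coordinate of $x$ is nonzero with probability at most $k/n$. Hence
$$\mathbb E|\langle w,x\rangle|\le R\Big(\mathbb E\sum_{a:\,x_a\ne0}w_a^2\Big)^{1/2}\le R\|w\|\sqrt{k/n},\tag{7}$$
and (6) holds with $z=0$.

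In both models, insert (6) into Lemma 3.1 and use $2R\|w\|\eta\le\lambda\|w\|^2+R^2\eta^2/\lambda$. □

### 4.2. Two Properties of Delsarte-Goethals Frames

Let $o\ge3$ be odd, let $0\le r\le(o-1)/2$, and put $m=2^o$ and $n=2^{(r+2)o}$. Identify $\mathbb F_2^o$ with $\mathbb F_{2^o}$ through the basis $1,\xi,\dots,\xi^{o-1}$, where $\xi$ is primitive. The binary vector space $DG(o,r)$ consists of the matrices of the symmetric forms
$$(\alpha,\beta)\mapsto\operatorname{Tr}\Big(c_0\alpha\beta+\sum_{j=1}^rc_j\big(\alpha^{2^j}\beta+\alpha\beta^{2^j}\big)\Big),\qquad c_0,\dots,c_r\in\mathbb F_{2^o}.$$
The kernel of such a matrix is the zero set of $c_0\alpha+\sum_j\big(c_j\alpha^{2^j}+(c_j\alpha)^{2^{-j}}\big)$. Unless all the $c_j$ vanish, the $2^r$-th power of this expression is a nonzero polynomial of degree at most $4^r$. So each nonzero matrix in $DG(o,r)$ has at most $4^r$ kernel vectors.

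The DG frame [1, 2] has rows $t\in\mathbb F_2^o$, columns $(P,b)\in DG(o,r)\times\mathbb F_2^o$, and entries
$$a_{(P,b),t}=m^{-1/2}\,\mathrm i^{\,wt(d_P)+2wt(b)+tPt^\top+2bt^\top}.$$
Here $d_P$ is the diagonal of $P$, $wt$ is Hamming weight, and the exponent is computed modulo 4.

**Lemma 4.2.** *The DG frame has $\mu\le2^r/\sqrt m$, and its columns sum to zero.*

*Proof.* The inner product of columns $(P,b)$ and $(P',b')$ has modulus $m^{-1}|\sum_t\mathrm i^{q(t)}|$, where
$$q(t)=tDt^\top+2(b-b')t^\top,\qquad D=P-P'.$$
It vanishes if $D=0$ and $b\ne b'$. If $D\neq0$, the identity $q(t\oplus h)\equiv q(t)+q(h)+2hDt^\top\pmod4$ gives
$$\Big|\sum_t\mathrm i^{q(t)}\Big|^2=\sum_h\mathrm i^{q(h)}\sum_t(-1)^{hDt^\top}\le4^rm,$$
since only those $h$ in the kernel of $D$ modulo 2 contribute. This bounds $\mu$.

In row $t$, summing over $b$ gives zero unless $t=(1,\dots,1)$. In that row the entries are $m^{-1/2}\chi(P)$, where $\chi(P)=(-1)^{\sum_{i\le j}P_{ij}}$ is a character of $DG(o,r)$. When $c_1=\dots=c_r=0$ we have $\chi(P)=(-1)^{\operatorname{Tr}(c_0\gamma)}$, with
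$$\gamma=\sum_{0\le i\le j<o}\xi^{i+j}=\frac{(\xi^o-1)(\xi^{o+1}-1)}{(\xi-1)(\xi^2-1)}.$$
This is nonzero because $\xi$ has order $2^o-1>o+1$. So $\chi$ is nontrivial, and this row also sums to zero. □

The choice of basis matters only for the nontriviality of $\chi$. A trivial $\chi$ would give average coherence $(n/m-1)/(n-1)$, whereas the frames of [1] have average coherence $1/(n-1)$. The lemma therefore covers those frames in whichever basis they are written.

#### 4.2.1. The Compressed Learning Theorem

**Theorem 4.1** (Calderbank and Jafarpour [1]). *Let $A$ be an $m\times n$ DG frame with $o$ odd, $r\le(o-1)/2$, $m=2^o$ and $n=2^{(r+2)o}$. Let $w_0\ne0$ be any fixed data-domain classifier, for instance the oracle classifier. Suppose $k\le n^{2/3}$, let $\varepsilon_1>0$, and put*
$$E\doteq\sqrt{\frac{2^r(\log M+\log n)}{\sqrt m}+\sigma+\frac{(1+\varepsilon_1)\log n}M}.$$
*In either model of Section 2, the measurement-domain SVM satisfies*
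$$H(\hat z)-H_{\mathcal D}(w_0)\le O(R\|w_0\|E)$$
*with probability at least $1-6/n$. Its parameter may be taken as $\lambda=RE/\|w_0\|$ if $E\le1$, and as $\lambda=(\sqrt k+\sigma)^2/(E\|w_0\|)^2$ if $E>1$.*

The statement in [1] also assumes $m\ge(2^{r+1}C\log n/\varepsilon_1)^2$ and $k\le m\varepsilon_1^2/((2C)^2\log n)$. We need neither assumption.

*Proof.* If $o=1$, then $n=4$ and the claim is vacuous. Otherwise take $p=\log n\ge2$.

Suppose $E\le1$. By Lemma 4.2, $p\mu\le E^2\le E\le1$. Also $\sigma\le E^2\le E$ and $\sqrt{p/M}\le E$. Since $n\ge m^2$,
$$\sqrt{k/n}\le n^{-1/6}\le m^{-1/4}\le E.$$
Thus $\eta\le4E$, and Corollary 4.1 gives the bound with probability at least $1-3/n$.

If $E>1$, any classifier close to zero meets the bound. Indeed, $\lambda\|\hat z\|^2\le\hat H(0)=1$ and $\|y\|\le R(\sqrt k+\sigma)$, so the second choice of $\lambda$ gives $H(\hat z)\le1+R\|w_0\|E$. On the other hand, $H_{\mathcal D}(w_0)\ge1-R\|w_0\|\ge1-R\|w_0\|E$. □

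**Remark 4.1.** *If $2^r\log n\le\sqrt m$ and $k\le m$, then Corollary 4.1 with $\lambda=R\eta/\|w_0\|$ bounds the excess loss by*
$$O\left(R\|w_0\|\Big(\frac{2^r\log n}{\sqrt m}+\sigma+\sqrt{\frac{\log n}M}\Big)\right).$$
*The terms of order $m^{-1/4}$ and $\sigma^{1/2}$ in [1] become $m^{-1/2}$ and $\sigma$, and $\log M$ disappears.*

**Remark 4.2.** *Model (a) is the substantial case, since by (7) the zero classifier is already competitive in model (b). Inequality (7) also holds if we assume only that the support of $x$ is uniformly random, with values depending arbitrarily on it. The theorem then holds for the unshuffled frame with the second choice of $\lambda$, by the last paragraph of its proof.*

**Necessity of an average-case model.** We close by showing that some randomness in the placement of the data is indispensable.

**Proposition 4.1.** *With $\Pi=I$ and arbitrary $\mathcal D$, the bound of Theorem 4.1 fails for every measurement-domain classifier, even under the two additional assumptions of [1].*

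*Proof.* Let $r=0$. Choose a nonzero $P\in DG(o,0)$ with $wt(d_P)$ even, which is one linear condition on a space of dimension $o\ge3$. The binary form $hPt^\top$ is alternating on $\{t:d_Pt^\top=0\}$, so it vanishes identically on a subspace of dimension at least $(o-1)/2$. On that subspace, $tPt^\top\bmod4$ is additive with values in $\{0,2\}$. Its kernel $V$ has dimension at least $(o-3)/2$, so $|V^\perp|\le\sqrt{8m}$.

For both $Q=P$ and $Q=0$,
$$\sum_{b\in V^\perp}(-1)^{wt(b)}A_{(Q,b)}=\pm\,m^{-1/2}|V^\perp|\,\mathbf 1_V,$$
where $\mathbf 1_V$ is the indicator vector of $V$. Hence $Av=0$ for some real unit vector $v$ with at most $k=\lfloor6\sqrt m\rfloor$ nonzero entries.

Let $l$ be a uniform sign and $x=lv$. Take $w_0=v$, $R=\varepsilon_1=1$, $\sigma=0$ and $M=m$. Then $H_{\mathcal D}(w_0)=0$. Every measurement is zero, so $H(z)=1$ for all $z$. Yet for any fixed $C$ all the assumptions hold once $o$ is large, and $E\to0$ as $o\to\infty$. □

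## 5. CONCLUSION

Average-case compressed learning needs only two properties of a unit-norm frame: its columns are incoherent, and they sum to zero. A random matching turns the shuffle into independent signs, and the resulting inequality applies to the classifier as well as to the data. For Delsarte-Goethals frames this yields the theorem of Calderbank and Jafarpour with fewer conditions on the parameters and a smaller error term.

## References

[1] R. Calderbank and S. Jafarpour. Finding needles in compressed haystacks. *Proc. ICASSP*, pp. 3441-3444, 2012.

[2] R. Calderbank, S. Howard, and S. Jafarpour. Construction of a large class of deterministic sensing matrices that satisfy a statistical isometry property. *IEEE J. Selected Topics in Signal Processing*, 4(2):358-374, 2010.

[3] W. U. Bajwa, R. Calderbank, and D. G. Mixon. Two are better than one: Fundamental parameters of frame coherence. arXiv:1103.0435, 2011.

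[4] R. Calderbank, S. Jafarpour, and R. Schapire. Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, 2009.

[5] S. Jafarpour. *Deterministic Compressed Sensing*. Ph.D. thesis, Princeton University, 2011.

[6] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. *Proc. NIPS*, 2008.

[7] S. Arora, M. Khodak, N. Saunshi, and K. Vodrahalli. A compressed sensing view of unsupervised text embeddings, bag-of-n-grams, and LSTMs. *Proc. ICLR*, 2018.

[8] P. McVay, T. Liu, and K. Narayanan. On linear separability under linear compression with applications to hard support vector machine. arXiv:2202.01118, 2022.

[9] R. I. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63:161-182, 2006.

[10] M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65:79-94, 2006.

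[11] H. W. J. Reeve and A. Kabán. Statistical optimality conditions for compressive ensembles. arXiv:2106.01092, 2021.

[12] F. Krahmer and R. Ward. New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property. arXiv:1009.0744, 2010.

[13] M. Zou, J. Xu, P. Ding, and F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018, 2026.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13-30, 1963.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
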